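\documentclass[11pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath,a4wide}
\usepackage[utf8]{inputenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title{Online speed scaling with private quality of service:\\
a strategyproof, budget-balanced, $O(e^\alpha)$-competitive mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Users arrive over time at a preemptive processor that consumes power $s^\alpha$ at speed $s$, where $\alpha\ge2$. Each user suffers a private, non-decreasing loss from delay, and may decline service. We give a mechanism that posts a price for every delivery time and returns each job exactly at the time chosen. It is strategyproof, its charges add up exactly to the energy consumed, and it is $O(e^\alpha)$-competitive for energy plus loss. The base $e$ is optimal. Earlier bounds for such general losses were at least $\alpha^\alpha$, even without incentives. When the losses are public, we show that the optimal deterministic ratio is $(1+o(1))e^{\alpha-1}/\alpha$ as $\alpha\to\infty$. In contrast, no deterministic strategyproof online mechanism with bounded ratio can charge each user the energy of his own job.
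\end{abstract}

\section{Introduction}

The electricity bill of a shared computing service depends on how impatient its customers are. A processor that runs faster returns results sooner, but spends more energy on each instruction. Only the customers know how much a delay would hurt them. The operator has to learn this from their reaction to prices, and the same prices have to pay the bill.

Vásquez \cite{Vasquez} posed this as a mechanism design problem. A regulator controls one processor and looks for a good compromise between energy and quality of service. His charges should balance the budget, make honesty optimal, exclude nobody, and leave everybody free to walk away. In \cite{Vasquez} all jobs are present at time zero, and the users either all have deadlines (type A) or all have linear delay costs (type B). Here the users arrive over time, nothing is known about future arrivals, and each user has his own non-decreasing delay cost. The objective is the energy plus the total loss in quality of service.

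Our main result, Theorem~\ref{thm:main}, is that all four requirements can be met in this setting with competitive ratio $O(e^\alpha)$, for every $\alpha\ge2$. The mechanism is deterministic, and it fixes the charge and the delivery time of a job on arrival. It relies on a freedom granted in \cite{Vasquez}: a finished job may be held back until its announced completion time. The ratio has the same order as the classical bound of Bansal, Kimbrel and Pruhs \cite{BKP} for hard, publicly known deadlines. The base $e$ cannot be lowered even in that case. For general delay costs, the published ratios that we know of are $\alpha^\alpha$ or larger, although they ignore incentives and budget.

Two further results put the mechanism in context. If the delay costs are public, the optimal deterministic ratio is $(1+o(1))e^{\alpha-1}/\alpha$ (Theorem~\ref{thm:opt}), so general costs are asymptotically no harder than deadlines. On the other hand, the proportional rule, shown in \cite{Vasquez} to be strategyproof for type A users, fails online. Under that rule every deterministic strategyproof scheduler has a ratio that grows polynomially with the number of users (Theorem~\ref{thm:prop}).

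The constant in Theorem~\ref{thm:main} is large. That theorem concerns the growth in $\alpha$ and gives no numerical improvement for $2\le\alpha\le3$. It also leaves a factor $O(\alpha)$ between the mechanism and the lower bound.

\section{General model}

Fix $\alpha\ge2$. There are $n$ users, numbered in order of arrival, with ties broken by a fixed rule. User $i$ arrives at time $r_i$ with a job of workload $w_i>0$. The machine runs one job at a time and may preempt it. A speed function $s$ consumes energy $E=\int s(t)^\alpha\dd t$. Job $i$ is complete at the first time $t_i$ by which it has received $w_i$ units of work. The regulator delivers it at a time $\hat t_i\ge t_i$.

The \emph{loss} of user $i$ is $L_i=f_i(\hat t_i)$ if he is served, and $L_i=U_i$ otherwise. The function $f_i$ and the number $U_i$ are private. He pays a charge $C_i\ge0$ and wants $L_i+C_i$ to be small. The \emph{social cost} is
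\[
\SC=E+\sum_{i=1}^n L_i .
\]
For finite $U_i$, the quality of service of \cite{Vasquez} is $Q_i=U_i-f_i$, and under a balanced budget the total welfare is $\sum_iU_i-\SC$. We measure ratios on $\SC$, since the welfare itself admits no bounded competitive ratio without resource augmentation \cite{PS}.

An algorithm or mechanism is \emph{online} if its scheduling and delivery decisions up to time $t$ depend only on the users who have arrived by time $t$. It is \emph{$R$-competitive} if its social cost is at most $R$ times that of every offline schedule. In the \emph{optimization problem} the regulator learns $(f_i,U_i)$ at time $r_i$. In the \emph{mechanism design problem} he has to rely on what the user tells him.

We call the offline schedule used for comparison the \emph{benchmark}, and assume that its cost is finite. Its speed, energy, completion times and losses are $s^*$, $E^*$, $t_i^*$ and $L_i^*$, and we put $L^*=\sum_iL_i^*$. If it does not serve user $i$, then $t_i^*=\infty$ and $L_i^*=U_i$. For a set $B$ of users, $w(B)$ is their total workload.

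\subsection{Properties required of a mechanism}

The following are online versions of the four requirements of \cite{Vasquez}.
\begin{enumerate}
\item \emph{Budget balance.} On every input, $\sum_iC_i=E$.
\item \emph{Strategyproofness.} Whatever the others do, user $i$ cannot lower $L_i+C_i$ by misreporting $(f_i,U_i)$, by turning up later than $r_i$, by padding his job with extra work, or by combining these.
\item \emph{No exclusion.} User $i$ can obtain any delivery time later than $r_i$ for a finite charge.
\item \emph{Voluntary participation.} A user may decline service, and then pays nothing.
\end{enumerate}

\subsection{Users}

A \emph{general user} has $U_i\in(0,\infty]$ and a function $f_i:(r_i,\infty)\to[0,\infty]$ that is non-decreasing, left-continuous and finite somewhere, with $\lim_{t\to\infty}f_i(t)\ge U_i$. The last condition says that waiting forever is no better than not being served. No convexity or concavity is assumed, and the functions of different users are unrelated.

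A \emph{type A user} has $f_i(t)=0$ up to a deadline and $f_i(t)=U_i$ after it. The deadline is \emph{hard} if $U_i=\infty$. A \emph{type B user} has $f_i(t)=p_i(t-r_i)$ for some $p_i>0$. Both are general users.

\section{Type A users}

This section establishes two limits that already apply to hard deadlines.

\subsection{Optimization problem}

With hard deadlines the optimization problem is the online problem of Yao, Demers and Shenker \cite{YDS}. We use the following known lower bound.

\begin{theorem}[Bansal, Chan, Katz and Pruhs \cite{BCKP}]\label{thm:lower}
No deterministic online algorithm for minimizing energy under hard deadlines has a competitive ratio smaller than $e^{\alpha-1}/\alpha$.
\end{theorem}

The bound carries over to general users and to mechanisms. Bansal, Kimbrel and Pruhs \cite{BKP} showed that always following the cheapest plan for the known jobs has ratio exactly $\alpha^\alpha$, and they gave another algorithm with ratio $2(\alpha/(\alpha-1))^\alpha e^\alpha$. For type A users with finite values $U_i$, Chan, Lam and Li \cite{CLL} obtained the ratio $\alpha^\alpha+2e\alpha$, which Kling and Pietrzyk \cite{KP} improved to $\alpha^\alpha$.

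\subsection{Mechanism design problem}

Let $E_i$ be the energy consumed while job $i$ runs. The \emph{proportional} rule charges $C_i=E_i$. We show that no online scheduler can rescue this rule, even approximately and even if the charges are computed at the very end.

\begin{theorem}\label{thm:prop}
Fix $\alpha\ge2$ and $\beta\ge1$. Consider a deterministic strategyproof online mechanism for users with hard deadlines, whose charges always satisfy $E_i\le C_i\le\beta E_i$. Its competitive ratio on instances with at most $n$ users is
\[
\Omega\bigl(n^{(\alpha-1)^2/(2\alpha-1)}\bigr).
\]
\end{theorem}

Dürr, Jeż and Vásquez \cite{DJV17} found a different weakness of the proportional rule: in an offline game where users with linear costs declare deadlines, it may have no pure Nash equilibrium. Here the difficulty is that a user can escape future congestion by pretending to be in a hurry.

\begin{proof}
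Let the ratio be $R<\infty$. For an integer $K\ge1$ put $N=\lceil K^{(\alpha-1)/\alpha}\rceil$. For $k=1,\dots,K$, a batch of $N$ users arrives at time $k$. Each of them has workload $2^k/N$ and deadline $2K$.

Fix a user $i$ of batch $k$. Consider the instance made of the first $k$ batches, with the deadline of $i$ changed to $k+\frac12$. An offline schedule can run job $i$ during $[k,k+\frac12]$. It can then spread the other work, which is less than $2^{k+1}$, over the remaining time, which is at least $K/2$. Since $N^{-\alpha}\le K^{1-\alpha}$, its energy is at most
\[
2^{k\alpha}\bigl(2^{\alpha-1}N^{-\alpha}+2^{2\alpha-1}K^{1-\alpha}\bigr)\le 4^\alpha\,2^{k\alpha}K^{1-\alpha}.
\]
On this instance the mechanism therefore delivers job $i$ by time $k+\frac12$, with $E_i\le R\,4^\alpha2^{k\alpha}K^{1-\alpha}$.

Return to the full instance. If user $i$ reports the deadline $k+\frac12$, the mechanism behaves as above until time $k+1$. He then has no loss and pays at most $\beta R\,4^\alpha2^{k\alpha}K^{1-\alpha}$. By strategyproofness he pays no more when he is honest. Let $x_i$ be the total time for which job $i$ occupies the machine when everybody is honest. By convexity,
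\[
(2^k/N)^\alpha x_i^{1-\alpha}\le E_i\le C_i\le\beta R\,4^\alpha2^{k\alpha}K^{1-\alpha}.
\]
This holds for all $KN$ users. Since $\sum_ix_i\le2K$, one of them has $x_i\le2/N$. Hence
\[
\beta R\ge\frac{2K^{\alpha-1}}{8^\alpha N}\ge 8^{-\alpha}K^{(\alpha-1)^2/\alpha}.
\]
There are at most $2K^{(2\alpha-1)/\alpha}$ users, so we may take $K=\lfloor(n/2)^{\alpha/(2\alpha-1)}\rfloor$.
\end{proof}

\section{General users}

Both results of this section divide the machine into virtual \emph{lanes}, indexed by $k\in\mathbb Z$. Given $h>0$ and an integer $m\ge1$, put
\begin{equation}\label{eq:c}
\sigma_k=e^{kh},\qquad c=\frac{\alpha h\,e^{\alpha h/2}}{(mh)^\alpha}.
\end{equation}
A \emph{booking} on a lane consists of an amount $y>0$ and a window $[r,d]$. It is made at time $r$, and stands for $y/m$ units of work to be done by time $d$. For a closed interval $I$, let $\load_k(I)$ be the total amount of the bookings made so far on lane $k$ whose windows lie in $I$, finished or not. The \emph{room} of lane $k$ for a window $J$ is
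\[
\min_{I\supseteq J}\bigl(\sigma_k|I|-\load_k(I)\bigr).
\]
A new booking will never exceed the room, so $\load_k(I)\le\sigma_k|I|$ holds at all times. A lane is \emph{busy} while it has an unfinished booking. It serves its bookings in the order of their deadlines, with preemption.

\begin{lemma}\label{lem:lanes}
\textup{(a)} If lane $k$ receives speed at least $\sigma_k/m$ whenever it is busy, then each of its bookings is finished within its window.

\textup{(b)} For every set $\Lambda\subseteq\mathbb Z$ that is bounded above,
$\bigl(\sum_{k\in\Lambda}\sigma_k/m\bigr)^\alpha\le c\sum_{k\in\Lambda}\sigma_k^\alpha$.
\end{lemma}

\begin{proof}
(a) Suppose that a booking is unfinished at its deadline $b$. Let $a$ be the earliest time such that, throughout $[a,b]$, the lane holds an unfinished booking with deadline at most $b$. During $[a,b]$ the lane works only on bookings whose windows lie in $[a,b]$. It does at least $\sigma_k(b-a)/m$ units of work without finishing them. This contradicts $\load_k([a,b])\le\sigma_k(b-a)$.

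(b) Let $V_k=\sum_{l\le k}\sigma_l/m=\sigma_k/(m(1-e^{-h}))$. For finite $\Lambda$, add its lanes in increasing order. By convexity, lane $k$ raises the left side by at most
\[
V_k^\alpha-V_{k-1}^\alpha=(1-e^{-\alpha h})V_k^\alpha\le c\,\sigma_k^\alpha ,
\]
where we used $1-e^{-\alpha h}\le\alpha h$ and $1-e^{-h}\ge he^{-h/2}$. The infinite case follows by taking limits.
\end{proof}

The lanes are only simulated, to determine the total speed $s(t)$. Each served job will have a deadline, fixed on arrival, by which the lanes give it its workload. The real machine runs one job at a time at speed $s(t)$, earliest deadline first, and stops when it has no work. The argument of part (a) shows that it meets these deadlines too. If the bookings stand for exactly the work of the served jobs, then the machine and the lanes always have the same total backlog, and they use the same energy.

Splitting a job over $m$ lanes averages $m$ shifted geometric sequences of speeds. This is the randomized doubling strategy of online bidding, whose ratio is $e$ (see \cite{CK}), made deterministic by averaging, as is possible in preemptive scheduling \cite{EJS}. A sequence with ratio $\gamma$ overshoots by $\gamma$ and has average sum $\gamma/\ln\gamma$. These two quantities are also traded against each other in online makespan scheduling \cite{CX}. We take $\gamma=e^{mh}$ slightly below $e$. The effect on energy is of second order, while the saving on the losses is of first order.

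\subsection{Optimization problem}

\begin{theorem}\label{thm:opt}
Let $\alpha\ge2$, let $\lambda,\varepsilon>0$, and let $m\ge1$ be an integer. For general users whose losses are revealed on arrival, there is a deterministic online algorithm with competitive ratio at most
\begin{equation}\label{eq:ratio}
e^{2\alpha\lambda/m}\cdot\frac{e^{(\alpha-1)\lambda}-1}{\alpha-1}
\left(\frac{(1+\varepsilon)^\alpha}{\lambda^\alpha}+\frac{1+\varepsilon}{\lambda\varepsilon}\right).
\end{equation}
Consequently the optimal deterministic ratio for general users is $(1+o(1))e^{\alpha-1}/\alpha$ as $\alpha\to\infty$.
\end{theorem}

The closest earlier result is the greedy algorithm of Gupta, Krishnaswamy and Pruhs \cite{GKP}. It has ratio $\alpha^\alpha$ for general \emph{fractional} delay costs, in which each unit of work is charged separately. Thang \cite{Thang} analyses greedy algorithms for indivisible requests, with ratios of the form $\alpha^{O(\alpha)}$. For $\alpha=3$, the choice $\lambda=4/5$, $\varepsilon=1/3$ and $m$ large makes \eqref{eq:ratio} smaller than $20$, against $27$ in \cite{KP} for type A users alone. The algorithm below simulates countably many lanes, and we make no claim about its running time.

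\begin{proof}
\emph{The algorithm.} Put $h=\lambda/m$, $\kappa=\alpha(1+\varepsilon)^{1-\alpha}$ and $\tau_{ik}=\kappa w_i\sigma_k^{\alpha-1}$. The number $\tau_{ik}$ is the loss that we tolerate for job $i$ on lane $k$.

Call lane $k$ \emph{void} for $i$ if $U_i\le\tau_{ik}$, and in that case set $\rho_{ik}=\infty$. Otherwise let $d_{ik}$ be the latest time $t$ with $f_i(t)\le\tau_{ik}$, or $r_i$ if there is none. Let $\rho_{ik}$ be the room of lane $k$ for $[r_i,d_{ik}]$ when job $i$ arrives.

For each residue class modulo $m$, pour the amount $(1+\varepsilon)w_i$ into the lanes of that class, from the bottom upwards. Formally, the overflow past lane $k$ and the amount placed on lane $k$ are
\[
o_{ik}=\Bigl((1+\varepsilon)w_i-\sum_{j\ge0}\rho_{i,k-jm}\Bigr)^+,\qquad
y_{ik}=o_{i,k-m}-o_{ik}\le\rho_{ik}.
\]
If lane $k$ is not void and $y_{ik}>0$, this amount is booked with window $[r_i,d_{ik}]$. Amounts on void lanes are discarded.

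Low lanes are not void and satisfy $\rho_{ik}\le\sigma_k(d_{ik}-r_i)$, so $o_{ik}\to(1+\varepsilon)w_i$ as $k\to-\infty$. Also $\rho_{ik}\to\infty$ as $k\to\infty$, so $o_{ik}=0$ for large $k$. Hence $\sum_ky_{ik}=m(1+\varepsilon)w_i$.

Let $k_i$ be the least $k$ with $\sum_{l\le k}y_{il}\ge mw_i$. If lane $k_i$ is void, the job is rejected. Otherwise it is served with deadline $d_{ik_i}$. In both cases all its bookings stay in the simulation. Every busy lane $k$ runs at speed $\sigma_k/m$. By Lemma~\ref{lem:lanes}(a), a served job receives its workload from the lanes $l\le k_i$ by its deadline. Thus $L_i\le\tau_{ik_i}$ in both cases.

\emph{Its cost.} Put $O_k=\sum_io_{ik}$ and
\[
X=\sum_{i,k}y_{ik}\sigma_k^{\alpha-1}=\bigl(e^{(\alpha-1)\lambda}-1\bigr)\sum_kO_k\sigma_k^{\alpha-1}.
\]
Lane $k$ is busy for a total time of at most $\sum_iy_{ik}/\sigma_k$, so Lemma~\ref{lem:lanes}(b) gives $E\le cX$. Moreover $\sum_{l\ge k_i}y_{il}\ge m\varepsilon w_i$, so $L_i\le\frac{\kappa}{m\varepsilon}\sum_ly_{il}\sigma_l^{\alpha-1}$. Therefore
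\begin{equation}\label{eq:X}
\SC\le\Bigl(c+\frac{\kappa}{m\varepsilon}\Bigr)X .
\end{equation}

\emph{The overflow.} We claim that
\begin{equation}\label{eq:overflow}
O_k\le\int\bigl((1+\varepsilon)s^*(t)-\sigma_k\bigr)^+\dd t+(1+\varepsilon)\,w\bigl(\{i:L_i^*>\tau_{ik}\}\bigr).
\end{equation}
Call $I$ \emph{tight} if $\load_k(I)=\sigma_k|I|$ at the end. If $o_{ik}>0$, then lane $k$ is not void for $i$ and job $i$ used all of its room. Hence $[r_i,d_{ik}]$ lies in a tight interval, possibly a single point. Choose one such interval for each of these jobs, and let $\Omega$ be their union. Two intersecting tight intervals $I,I'$ have a tight union, because
\[
\load_k(I\cup I')\ge\load_k(I)+\load_k(I')-\load_k(I\cap I')\ge\sigma_k|I\cup I'| .
\]
So every component of $\Omega$ is tight.

Let $B$ be the set of jobs for which lane $k$ is not void and $[r_i,d_{ik}]\subseteq\Omega$. Then
\[
\sigma_k|\Omega|+O_k=\sum_{i\in B}(y_{ik}+o_{ik})\le(1+\varepsilon)w(B).
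\]
If $i\in B$ has $L_i^*\le\tau_{ik}$, then $L_i^*<U_i$. The benchmark thus serves $i$ by time $d_{ik}$, and does all its work inside $\Omega$. These jobs have total workload at most $\int_\Omega s^*$, and \eqref{eq:overflow} follows.

\emph{Summation.} For a non-increasing function $\varphi\ge0$, comparing the $k$-th term with the integral over $[\sigma_{k-1},\sigma_k]$ gives
\[
\sum_k\sigma_k^{\alpha-1}\varphi(\sigma_k)\le\frac{e^{\alpha h}}{h}\int_0^\infty x^{\alpha-2}\varphi(x)\dd x .
\]
For $\varphi(x)=(z-x)^+$ the integral is $z^\alpha/(\alpha(\alpha-1))$. For the indicator of $\kappa w_ix^{\alpha-1}<L_i^*$ it is $L_i^*/((\alpha-1)\kappa w_i)$. By \eqref{eq:overflow} and the choice of $\kappa$,
\[
\sum_kO_k\sigma_k^{\alpha-1}\le\frac{e^{\alpha h}(1+\varepsilon)^\alpha}{\alpha(\alpha-1)h}\,(E^*+L^*).
\]
Inserting this and \eqref{eq:c} in \eqref{eq:X} gives \eqref{eq:ratio}.

Finally take $\lambda=1-\alpha^{-2/3}$, $\varepsilon=\alpha^{-2}$ and $m=\lceil\alpha^2\rceil$. Then $e^{2\alpha\lambda/m}$ and $(1+\varepsilon)^\alpha$ tend to $1$, and
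\[
\frac{e^{(\alpha-1)\lambda}}{\lambda^\alpha}=e^{\alpha-1}\bigl(1+O(\alpha^{-1/3})\bigr),\qquad
\frac{e^{(\alpha-1)\lambda}}{\lambda\varepsilon}=e^{\alpha-1}\,O\bigl(\alpha^2e^{-\alpha^{1/3}}\bigr).
\]
So the ratio is at most $(1+o(1))e^{\alpha-1}/\alpha$, which matches Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Mechanism design problem}

We now come to the main result.

\begin{theorem}\label{thm:main}
Let $\alpha\ge2$. There is a deterministic online mechanism for general users that is budget-balanced and strategyproof, excludes nobody, and has voluntary participation. It posts to each arriving user a price for every delivery time, and delivers the job exactly at the time he chooses. Against every benchmark,
\[
\SC\le10^4\,e^\alpha\bigl(E^*+\alpha^3e^{-\sqrt\alpha}\,L^*\bigr).
\]
In particular it is $O(e^\alpha)$-competitive, with an absolute implied constant.
\end{theorem}

The cost sharing rules of \cite{Vasquez,DJV15,DJV17} are offline, and concern deadlines or linear costs. Posted prices have been used for online makespan scheduling \cite{FFR} and for selling goods with convex production costs \cite{BGMS,HK}. In our setting the natural price is the increase in the minimum energy needed to keep all promises. It is a version of the greedy rules of \cite{GKP,Thang}, and it balances the budget. However, with hard deadlines it amounts to following the cheapest plan, so its ratio is at least $\alpha^\alpha$ \cite{BKP}.

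The proof of Theorem~\ref{thm:opt} does not survive the introduction of prices either. It gives each job the \emph{latest} tolerable deadline on each lane, so that a full lane is evidence that the benchmark is expensive too. A user facing a flat price takes the \emph{earliest} deadline on offer, and may fill a lane for no good reason. We therefore add a toll that falls with the deadline, and falls fastest where the lane is crowded. If many users crowd an interval in spite of the toll, their choices prove that delaying them would cost the benchmark a lot.

\paragraph{Prices.} Use the lanes with
\[
h=1/\alpha,\qquad m=\lceil\alpha-\sqrt\alpha\,\rceil,\qquad\text{so that}\qquad \sigma_k^\alpha=e^k,\qquad c=\sqrt e\,(\alpha/m)^\alpha .
\]
Each served user $j$ will have one deadline $d_j$, and will book the amount $w_j$ with window $[r_j,d_j]$ on $m$ consecutive lanes. Let $A_l$ be the set of users who book lane $l$. Put $\ell_j=d_j-r_j$, and for $t\ge r_j$ define the ramp
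\[
g_j(t)=\frac{w_j}{\ell_j}\Bigl(3-\frac{t-r_j}{\ell_j}\Bigr)^+ .
\]
It is non-increasing, and $\int_{r_j}^\infty g_j=\frac92w_j$. For user $i$ and a time $d>r_i$, the \emph{toll} and the \emph{price} of lane $l$ are
\begin{align}
T_{il}(d)&=w_i\Bigl(\frac{2w_i}{d-r_i}+\sum_{j\in A_l,\ j<i}g_j(d)\Bigr),\label{eq:toll}\\
P_{il}(d)&=c\,\sigma_l^{\alpha-1}w_i+\frac c9\,\sigma_l^{\alpha-2}\,T_{il}(d).\label{eq:price}
\end{align}
Both are non-increasing in $d$. We set $T_{il}(\infty)=0$.

A pair $(k,d)$ is an \emph{offer} to user $i$ if, when he arrives, each of the lanes $k+1,\dots,k+m$ has room at least $w_i$ for $[r_i,d]$. Its price is $\sum_{l=k+1}^{k+m}P_{il}(d)$. If $(k,d)$ is an offer, then so is $(k,d')$ for every $d'>d$. The posted price of the delivery time $d$ is the lowest price of an offer $(k,d)$.

The user declines if no offer makes $f_i(d)$ plus the price smaller than $U_i$. Otherwise he takes an offer $(k,d_i)$ that minimizes this sum. He pays its price $C_i$, its $m$ lanes are booked, and the job is delivered at $\hat t_i=d_i$. Equivalently, he reports $(f_i,U_i)$ and the regulator makes this choice for him, breaking ties by a fixed rule.

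\paragraph{Speed.} At a given time let $\Lambda$ be the set of busy lanes. If it is empty the machine rests. Otherwise put $v_l=\sigma_l/m$ and $v=\sum_{l\in\Lambda}v_l$. If lane $l$ is serving the booking of user $j$, let $u_l=P_{jl}(d_j)/(w_j/m)$ be the price paid per unit of work in that booking. The total speed $s$ is defined by
\begin{equation}\label{eq:speed}
s^{\alpha-1}=\sum_{l\in\Lambda}\frac{v_l}{v}\,u_l ,
\end{equation}
and lane $l$ receives speed $sv_l/v$. Thus the energy per unit of work equals the average price of the work in progress. Money that is not needed to keep the promises is spent on running faster, and this energy is counted in $\SC$.

\begin{lemma}\label{lem:properties}
The mechanism is well defined, completes every served job by its delivery time, and has the four required properties.
\end{lemma}

\begin{proof}
For every $d>r_i$, all sufficiently high lanes have room $w_i$. So nobody is excluded, and every user has an option of finite cost. Participation is voluntary by construction.

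We check that a best offer exists. Suppose that some offer has total cost $x<U_i$, and consider the offers of total cost at most $x$. Their times $d$ are bounded above because $\lim f_i\ge U_i$. Their indices $k$ are bounded above by \eqref{eq:price}. Since $\sigma_{k+1}(d-r_i)\ge w_i$, the indices are also bounded below and $d$ stays away from $r_i$. For each $k$, the times $d$ on offer form a closed half-line, because $\load_l([a,b])$ is right-continuous in $b$. The total cost is lower semicontinuous in $d$, so its minimum is attained.

By \eqref{eq:price} we have $u_lv_l\ge c\,\sigma_l^\alpha$. Lemma~\ref{lem:lanes}(b) and \eqref{eq:speed} give $s^{\alpha-1}v\ge v^\alpha$, that is, $s\ge v$. Every busy lane $l$ thus receives speed at least $v_l$, and Lemma~\ref{lem:lanes}(a) shows that all jobs finish in time.

By \eqref{eq:speed} the power is $s^\alpha=\sum_{l\in\Lambda}u_l\cdot sv_l/v$. Integrating over time, every booking contributes its unit price times its work. Hence $E=\sum_iC_i$.

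The offers made to user $i$ do not depend on $(f_i,U_i)$, and later events change neither his charge nor his delivery time. So he cannot gain by misreporting his losses. Suppose that he turns up at $r'\ge r_i$ with workload $w'\ge w_i$. He then faces all the bookings he would have faced at $r_i$, and possibly more. Every interval containing $[r_i,d]$ contains $[r',d]$, so each offer $(k,d)$ that he gets now was also available to him honestly. By \eqref{eq:toll} and \eqref{eq:price} its price was no higher then. This proves strategyproofness.
\end{proof}

Fix a benchmark. For $j\in A_l$ let
\[
G_{jl}=\bigl(T_{jl}(d_j)-T_{jl}(t_j^*)\bigr)^+
\]
be the toll that user $j$ would have saved on lane $l$ by waiting until $t_j^*$. The next lemma bounds these savings from above. The one after it shows that they are large in a crowded interval.

\begin{lemma}\label{lem:revealed}
We have $\sum_l\sigma_l^{\alpha-2}\sum_{j\in A_l}G_{jl}\le9L^*/c$.
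\end{lemma}

\begin{proof}
Let user $j$ take the offer $(k,d_j)$, and put $D_j=\frac c9\sum_{l=k+1}^{k+m}\sigma_l^{\alpha-2}G_{jl}$. It suffices to show that $D_j\le L_j^*$. If $t_j^*\le d_j$, then $D_j=0$. If $d_j<t_j^*<\infty$, then $(k,t_j^*)$ was also an offer, cheaper by exactly $D_j$. Since he did not prefer it, $D_j\le f_j(t_j^*)-f_j(d_j)\le L_j^*$. If $t_j^*=\infty$, then $D_j\le C_j\le U_j=L_j^*$, because he did not decline.
\end{proof}

\begin{lemma}\label{lem:crowd}
Let $I=[a,b]$ with $a<b$, and let $B\subseteq A_l$. Suppose that every $j\in B$ satisfies $[r_j,d_j]\subseteq I$ and $t_j^*\ge b+|I|/\alpha$. Then
\[
\sum_{j\in B}G_{jl}\ge\frac{w(B)^2}{4\alpha|I|}.
\]
\end{lemma}

\begin{proof}
For $i,j\in B$, say that $j$ \emph{covers} $i$ if $j\le i$ and $d_i\le d_j+\ell_j$. Every user covers himself. Let $W_j$ be the total workload of the users in $B$ covered by $j$.

Suppose that $j$ covers $i$ and $j<i$. The ramp $g_j$ has slope $-w_j/\ell_j^2$ on $[r_j,d_j+2\ell_j]$, and this interval contains $[d_i,d_i+\ell_j/\alpha]$. Since $t_i^*\ge d_i+\ell_j/\alpha$, we get
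\[
g_j(d_i)-g_j(t_i^*)\ge\frac{w_j}{\alpha\ell_j}.
\]
For $j=i$ the first term of \eqref{eq:toll} plays the same role, because
\[
\frac{2w_i}{\ell_i}-\frac{2w_i}{t_i^*-r_i}\ge\frac{2w_i}{(\alpha+1)\ell_i}\ge\frac{w_i}{\alpha\ell_i}.
\]
All other terms of \eqref{eq:toll} are non-increasing in $d$. Summing over $i\in B$ gives
\begin{equation}\label{eq:cover}
\sum_{i\in B}G_{il}\ge\frac1\alpha\sum_{j\in B}w_j\,\frac{W_j}{\ell_j}.
\end{equation}

For $\theta>0$ let $B_\theta=\{j\in B:W_j\le\theta\ell_j\}$. We claim that $w(B_\theta)\le2\theta|I|$. Scan $B_\theta$ in order of arrival, and select each user who is not covered by a user selected before. If $j$ and $j'$ are selected consecutively, then $\ell_j<d_{j'}-d_j$. These differences add up to at most $|I|$, and the last selected window has length at most $|I|$. So the selected windows have total length at most $2|I|$. Every user of $B_\theta$ is covered by a selected user, and a selected user $j$ covers workload at most $\theta\ell_j$. This proves the claim. Consequently
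\[
\sum_{j\in B}w_j\frac{W_j}{\ell_j}=\int_0^\infty w(B\setminus B_\theta)\dd\theta
\ge\int_0^\infty\bigl(w(B)-2\theta|I|\bigr)^+\dd\theta=\frac{w(B)^2}{4|I|},
\]
and \eqref{eq:cover} completes the proof.
\end{proof}

We next find an offer that lets each user imitate the benchmark. Let $S$ be the set of users whom the benchmark serves. Averaging the speed over the times at which a job runs increases neither the energy nor any completion time. We may therefore assume that the benchmark runs each job $i\in S$ at a constant speed $s_i$. Then
\[
E^*=\sum_{i\in S}w_is_i^{\alpha-1},\qquad \frac{w_i}{t_i^*-r_i}\le s_i .
\]
Say that lane $k$ is \emph{closed} to $i\in S$ if, when $i$ arrives, its room for $[r_i,t_i^*]$ is less than $w_i$. Let $k_i$ be the largest $k$ such that $\sigma_k<s_i$ or lane $k$ is closed to $i$. Then $(k_i,t_i^*)$ is an offer to user $i$, and each of its lanes $l$ has $\sigma_l\ge s_i$.

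\begin{lemma}\label{lem:levels}
We have $\displaystyle\sum_{i\in S}w_i\sigma_{k_i}^{\alpha-1}\le115\,E^*+\frac{72\alpha^3}{c}\,L^*$.
\end{lemma}

\begin{proof}
The users with $\sigma_{k_i}<s_i$ contribute at most $E^*$. Let $S_k$ be the set of the other users with $k_i=k$. Lane $k$ is closed to every $i\in S_k$. So there is an interval $I_i=[a_i,b_i]\supseteq[r_i,t_i^*]$ such that
\begin{equation}\label{eq:witness}
w_i+w(H_i)>\sigma_k|I_i|,\qquad\text{where }H_i=\{j\in A_k:\ j<i,\ [r_j,d_j]\subseteq I_i\}.
\end{equation}
Let $B_i=\{j\in H_i:t_j^*\ge b_i+|I_i|/\alpha\}$. Call $I_i$ \emph{dense} if $w(B_i)\le\sigma_k|I_i|/\alpha$, and \emph{crowded} otherwise. Let $\Omega_k'$ be the union of the dense intervals and $\Omega_k''$ the union of the crowded ones, over $i\in S_k$. The benchmark runs the jobs of $S_k$ inside $\Omega_k'\cup\Omega_k''$, one at a time and at speeds at most $\sigma_k$. Hence
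\begin{equation}\label{eq:Sk}
\sigma_k^{\alpha-1}w(S_k)\le\sigma_k^\alpha|\Omega_k'|+\sigma_k^\alpha|\Omega_k''| .
\end{equation}

\emph{Dense intervals.} As in \cite{BKP}, we use a maximal inequality. Let $M(t)$ be the supremum of the averages of $s^*$ over intervals containing $t$. By the theorem of Hardy and Littlewood \cite{HL}, each of the two one-sided maximal functions of $s^*$ has $L^\alpha$-norm at most $\frac{\alpha}{\alpha-1}\|s^*\|_\alpha$. Since $M$ is at most the larger of the two,
\[
\int M^\alpha\le2\Bigl(\frac{\alpha}{\alpha-1}\Bigr)^\alpha E^*\le8E^* .
\]
The benchmark runs job $i$ and all jobs of $H_i\setminus B_i$ within $[a_i,b_i+|I_i|/\alpha]$. If $I_i$ is dense, their workload exceeds $(1-1/\alpha)\sigma_k|I_i|$ by \eqref{eq:witness}. Thus $M>\frac{\alpha-1}{\alpha+1}\sigma_k$ on $\Omega_k'$. As $\bigl(\frac{\alpha+1}{\alpha-1}\bigr)^\alpha\le9$ for $\alpha\ge2$, we get $e^k=\sigma_k^\alpha\le9M^\alpha$ on $\Omega_k'$. Summing a geometric series at each time gives
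\begin{equation}\label{eq:dense}
\sum_k\sigma_k^\alpha|\Omega_k'|\le\frac{9e}{e-1}\int M^\alpha\le114\,E^* .
\end{equation}

\emph{Crowded intervals.} If $I_i$ is crowded, Lemma~\ref{lem:crowd} gives
\[
\sum_{j\in B_i}G_{jk}\ge\frac{\sigma_k^2|I_i|}{4\alpha^3}.
\]
Among the crowded intervals of lane $k$, choose pairwise disjoint ones of total length at least $|\Omega_k''|/2$. To do so, order a minimal subcover from left to right and keep either its odd or its even members. Disjoint intervals have disjoint sets $B_i$, so $\sigma_k^2|\Omega_k''|\le8\alpha^3\sum_{j\in A_k}G_{jk}$. By Lemma~\ref{lem:revealed},
\begin{equation}\label{eq:crowded}
\sum_k\sigma_k^\alpha|\Omega_k''|\le\frac{72\alpha^3}{c}\,L^* .
\end{equation}
The lemma follows from \eqref{eq:Sk}, \eqref{eq:dense} and \eqref{eq:crowded}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:properties}, only the bound on $\SC$ remains. Budget balance gives $\SC=\sum_i(L_i+C_i)$, which is finite. A user outside $S$ could have declined, and a user $i\in S$ could have taken the offer $(k_i,t_i^*)$. Let $A_l^*=\{i\in S:k_i<l\le k_i+m\}$. Then
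\begin{equation}\label{eq:best}
\SC\le L^*+\sum_l\sum_{i\in A_l^*}P_{il}(t_i^*).
\end{equation}

We bound the tolls in this sum. Fix a lane $l$ and a user $j\in A_l$. The benchmark runs each job $i\in A_l^*$ with $i>j$ at speed at most $\sigma_l$. It does so at times $t\in[r_j,t_i^*]$, where $g_j(t)\ge g_j(t_i^*)$, and different jobs run at different times. Therefore
\[
\sum_{i\in A_l^*,\ i>j}w_i\,g_j(t_i^*)\le\sigma_l\int_{r_j}^\infty g_j=\frac92\,\sigma_lw_j .
\]
Also $w_i/(t_i^*-r_i)\le\sigma_l$ for $i\in A_l^*$. Hence
\[
\sum_{i\in A_l^*}T_{il}(t_i^*)\le2\sigma_lw(A_l^*)+\frac92\sigma_lw(A_l),
\]
and \eqref{eq:best} becomes
\[
\SC\le L^*+\frac{11c}9\sum_l\sigma_l^{\alpha-1}w(A_l^*)+\frac c2\sum_l\sigma_l^{\alpha-1}w(A_l).
\]
By \eqref{eq:price}, the last term is at most $\frac12\sum_jC_j\le\frac12\SC$. The numbers $\sigma_l^{\alpha-1}$ form a geometric sequence with ratio between $e^{1/2}$ and $e$, so
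\[
\sum_{l=k_i+1}^{k_i+m}\sigma_l^{\alpha-1}\le\frac{e^m}{1-e^{-1/2}}\,\sigma_{k_i}^{\alpha-1}.
\]
Since $\frac{22}{9}(1-e^{-1/2})^{-1}<7$, Lemma~\ref{lem:levels} yields
\[
\SC\le2L^*+7c\,e^m\sum_{i\in S}w_i\sigma_{k_i}^{\alpha-1}
\le805\,c\,e^m\,E^*+\bigl(2+504\,\alpha^3e^m\bigr)L^* .
\]

It remains to insert the value of $m$. Write $m=(1-y)\alpha$, so that $0<y\le\alpha^{-1/2}\le2^{-1/2}$. From $-\ln(1-y)-y\le y^2/(2(1-y))$ we get
\[
c\,e^m=\sqrt e\,(1-y)^{-\alpha}e^{(1-y)\alpha}
\le e^\alpha\exp\Bigl(\frac12+\frac{\alpha y^2}{2(1-y)}\Bigr)\le10\,e^\alpha .
\]
Moreover $e^m\le e^{\alpha+1-\sqrt\alpha}$. Thus
\[
\SC\le8050\,e^\alpha E^*+1400\,\alpha^3e^{\alpha-\sqrt\alpha}L^* ,
\]
which implies the stated bound. Since $\alpha^3e^{-\sqrt\alpha}\le(6/e)^6$ for all $\alpha$, the ratio is $O(e^\alpha)$.
\end{proof}

By Theorems~\ref{thm:lower} and~\ref{thm:main}, the best ratio of a deterministic online mechanism with the four properties is $e^{\alpha+O(\log\alpha)}$. We do not know whether such a mechanism can reach the order $e^\alpha/\alpha$ of Theorem~\ref{thm:opt}.

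\end{document}
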